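# Polynomial-Time Eigenvector Estimation Using a Fully Symmetric Network with Linear Neurons and a Small Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mathew and Reddy proposed a feedback network whose energy is a trace term plus penalties, with weights $\mu$ and $\alpha$, on the norms and inner products of $M$ vectors. They identified its minimizers when $M$ is at most the multiplicity of the smallest eigenvalue. We show that, for any fixed ratio $\alpha/2\mu>1$, the same energy solves the general symmetric eigenproblem in polynomial time, although the $M$ units are identical and no noise is injected. The result is for linear neurons in continuous time. Let $0\preceq R\preceq I$ be any $N\times N$ symmetric matrix, and let $M\le N$. Take $T$ of order $M^3\varepsilon^{-1}\log^2(N/\varepsilon\delta)$, a weight $\mu\ge T^4$, and a Gaussian initial state of size $e^{-2\mu T}$. With probability at least $1-\delta$, at all times $t\ge T$ the outputs are orthonormal eigenvectors for the $M$ smallest eigenvalues, up to residual $\varepsilon$. No eigenvalue gap is assumed. The proof bounds the total time spent in competition between the units by the Jacobian of an injective map. For the original sigmoidal neurons we prove almost sure convergence, without a rate, when $R$ is positive definite and $2\mu$ exceeds its $M$th smallest eigenvalue.

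## I. INTRODUCTION

Let $R$ be an $N\times N$ symmetric matrix with eigenvalues

$$\lambda_1\le\lambda_2\le\dots\le\lambda_N. \tag{1.1}$$

We want a network of $M$ identical units, running simultaneously, to find orthonormal eigenvectors for $\lambda_1,\dots,\lambda_M$, and we want to know how long this takes.

Mathew and Reddy [1] proposed such a network for estimating the noise subspace of a covariance matrix. They proved that all its minimizers are global and consist of orthogonal minimum eigenvectors, provided $\lambda_1=\dots=\lambda_M$. For larger $M$ they remarked that the limit need not be meaningful. In a sample covariance matrix, however, the repeated eigenvalue splits, and their theorem then covers only $M=1$. Their analysis of convergence speed is local.

Symmetric rules such as Oja's [2] and trace-penalty minimization [3] determine only a subspace. To obtain individual eigenvectors, one usually orders the units, either through triangular connections [4], [5] or through distinct weights [6], [7]. Fully symmetric objectives with eigenvectors as optimizers also exist. Examples are the Jacobi-type flows of Chu and Driessel [8] and Wegner [9], and the learning rules of Möller [10]. Li and Feng [11] use strict saddle geometry to obtain global convergence of a discrete flow of this type.

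Almost sure avoidance of strict saddles [12] does not give a useful time bound. Du *et al.* [13] showed that randomly initialized gradient descent can need exponential time to pass a chain of saddles, and the general polynomial bound of [14] uses injected noise. Small initialization is known to produce a spectral phase followed by incremental growth of rank [15], [16]. Those results concern losses that depend only on $WW^T$, where $W$ is the matrix of estimates, so they do not assign eigenvectors to its columns. In a symmetric network that assignment is decided by competition, and a near tie can last a long time.

This paper bounds the total duration of all such ties for the energy of [1]. The main result, Theorem 3.2, assumes linear neurons, continuous time, a polynomially large penalty and an exponentially small random start. To our knowledge it is the first polynomial bound, valid without eigenvalue gaps, for a noiseless fully symmetric network that computes individual eigenvectors. The monotone quantity in the proof is suggested by the convexity theorem of Kempf and Ness [17]. We turn it into a volume estimate that handles all the saddles at once.

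Section II describes the network, Section III contains the results and proofs, and Section IV concludes.

## II. NEURAL NETWORK FORMULATION OF THE PROBLEM

For $W=[w_1,\dots,w_M]\in\mathbb R^{N\times M}$, the energy of [1] is

$$J(W)=\sum_j w_j^TRw_j+\mu\sum_j(w_j^Tw_j-1)^2+\alpha\sum_{i<j}(w_i^Tw_j)^2 . \tag{2.1}$$

The *sigmoidal network* of [1] is

$$du_{kj}/dt=-\partial J/\partial w_{kj},\qquad w_{kj}=\tanh(u_{kj}/2). \tag{2.2}$$

With linear neurons it becomes the gradient flow

$$dW/dt=-\nabla J(W). \tag{2.3}$$

Both systems are unchanged by a permutation of the columns.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The diagonal and off-diagonal parts of a matrix are $\operatorname{dg}$ and $\operatorname{off}$. Put

$$G=W^TW,\qquad S=WW^T,\qquad D=\operatorname{dg}G,\qquad O=\operatorname{off}G,$$

$$d_j=G_{jj},\qquad o_j=\sum_{i\ne j}G_{ij}^2,$$

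and

$$\gamma=\frac{\alpha}{2\mu},\qquad \beta=\gamma-1,\qquad \theta=\frac1{2\mu},\qquad A=I-\theta R .$$

Up to an additive constant, $J/4\mu$ equals

$$\mathcal J=-\tfrac12\operatorname{tr}(W^TAW)+\tfrac14|G|^2+\tfrac\beta4|O|^2. \tag{2.4}$$

A prime denotes differentiation with respect to $s=4\mu t$. Then (2.3) gives

$$W'=AW-\gamma WG+\beta WD, \tag{2.5}$$

$$G'=2G-2\gamma G^2+\beta(DG+GD)-2\theta W^TRW, \tag{2.6}$$

$$d_j'=2d_j(1-d_j)-2\gamma o_j-2\theta w_j^TRw_j. \tag{2.7}$$

If $R\succeq0$ and $d_j(0)\le1$, it follows that

$$d_j(s)\le\min\{1,\ e^{2s}d_j(0)\}. \tag{2.8}$$

The outputs then stay in $[-1,1]$, so (2.3) also describes neurons with a saturating ramp activation.

## III. ANALYSIS OF THE NETWORK

### A. Minimizers for Arbitrary $M$

We first identify the limits of the network. The argument uses plane rotations, as in Jacobi's method (cf. [8], [10]).

*Theorem 3.1:* Let $M\le N$, $\alpha>2\mu>0$ and $2\mu>\lambda_M$. The following are equivalent.

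1. $W$ is a stationary point of $J$ with positive semidefinite Hessian.
2. After a permutation, the columns are orthogonal and satisfy $Rw_j=\lambda_jw_j$ and $d_j=1-\lambda_j/2\mu$.
3. $W$ is a global minimizer of $J$.

*Proof:* Assume 1. Rotating columns $i$ and $j$ through an angle $\varphi$ turns $\mathcal J$ into

$$\text{const}-\tfrac\beta8\big[(d_i-d_j)\cos2\varphi+2G_{ij}\sin2\varphi\big]^2 . \tag{3.1}$$

The first- and second-order conditions at $\varphi=0$ force $G_{ij}=0$. Stationarity now reads $Aw_j=d_jw_j$, so the orthogonal complement of the columns is invariant under $A$.

Let $v$ be a unit eigenvector of $A$ in that complement, with eigenvalue $a$. The second derivative of $\mathcal J$ in the direction $ve_j^T$ is $d_j-a$. Hence $a\le\min_jd_j$. If some column vanished, the complement would have dimension at least $N-M+1$, and we could choose $a\ge1-\theta\lambda_M>0$. So no column vanishes, and the $d_j$ are the $M$ largest eigenvalues of $A$. This is statement 2.

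All matrices satisfying 2 have the same energy. A global minimizer exists because $J$ is coercive, and it satisfies 1. The equivalence follows. ∎

*Corollary 3.1:* If in addition $R\succ0$, the sigmoidal network (2.2) converges to a global minimizer from almost every initial state.

*Proof:* The substitution $w_{kj}=\sin\vartheta_{kj}$ turns (2.2) into the gradient flow of the analytic function $\frac12J(\sin\vartheta)$ in a bounded cube. Every trajectory therefore converges, by Łojasiewicz's theorem [18].

The nonnegative function $2\sum_k\log\cosh(u_{kj}/2)$ has time derivative

$$-2w_j^TRw_j-4\mu d_j(d_j-1)-2\alpha o_j .$$

If $\lim d_j\ge1$, this derivative would have a negative limit, which is impossible. So the limit lies in the open cube and is a stationary point of $J$.

At a stationary point that is not a minimizer, the linearized flow has a positive eigenvalue by Theorem 3.1. The initial states that converge to such points form a null set, by the center-stable manifold argument of [12] applied to the time-one map. ∎

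### B. The Main Result

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$. After a shift and a scaling, which preserve eigenvectors, any symmetric matrix satisfies $0\preceq R\preceq I$.

*Theorem 3.2:* For every $\gamma>1$ there is a constant $C_0$ with the following property. Let $0\preceq R\preceq I$, $1\le M\le N$ and $0<\varepsilon,\delta\le\frac12$. Choose

$$T\ge C_0\,\frac{M^3}{\varepsilon}\log^2\frac{N}{\varepsilon\delta},\qquad \mu\ge T^4,\qquad \alpha=2\gamma\mu. \tag{3.2}$$

Let $W$ solve (2.3) with $W(0)=e^{-2\mu T}Z$, where $Z$ has independent standard normal entries. With probability at least $1-\delta$, for every $t\ge T$ the columns of $W(t)$ can be ordered so that

$$|W^TW-I|\le\varepsilon,\qquad |RW-W\Lambda|\le\varepsilon. \tag{3.3}$$

Sections III-C and III-D give the proof. We work in the time $s$ and put

$$L=T/\theta,\qquad s_0=L-T,\qquad s_1=L+3T,\qquad \ell=\log(NT/\delta).$$

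Thus $W(0)=e^{-L}Z$ and $\theta\le T^{-4}$, and $t\ge T$ means $s\ge2L$.

The positive constants $c,C,c_1,C_1,\dots$ depend only on $\gamma$, and $C_0$ is chosen after them. Taking $C_0$ large makes $M^3\ell^2/T$ an arbitrarily small multiple of $\varepsilon$. We use this freely.

The flow and the law of $Z$ are invariant under an orthogonal change of basis, so we take $R=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Let $z_j$ be the columns of $Z$, and from now on let $u_j=\log|z_j|$. Let $Z_k$ be the leading $k\times k$ submatrix of $Z$. Except with probability $3\delta/T$,

$$|u_j|\le\ell\quad(j\le M),\qquad \sigma_{\min}(Z_k)\ge e^{-3\ell}\quad(k\le M). \tag{3.4}$$

Indeed, $\Pr(|z_j|<x)\le x$ and $\Pr(|z_j|>x)\le N/x^2$. Also $\Pr(\sigma_{\min}(Z_k)<x)\le k^{3/2}x$, since on that event some column of $Z_k$ lies within $\sqrt k\,x$ of the span of the others. Note that (3.4) implies $|Z|\le e^{2\ell}$.

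### C. Total Duration of the Competition

Fix the directions $z_j/|z_j|$, and regard the trajectory as a function of $u\in\mathbb R^M$. Define

$$F_s(u)_j=u_j+\beta\int_0^sd_j,\qquad p_j=\big[(I+TG)^{-1}\big]_{jj}\in[0,1]. \tag{3.5}$$

The number $1-p_j$ is the ridge leverage score of column $j$ [19]. The product $d_jp_j$ is large when $w_j$ is long but nearly dependent on the other columns, as happens in a tie.

*Lemma 3.1:* The map $F_{s_1}$ is injective on $\mathcal B=[-\ell,\ell]^M$ and sends $\mathcal B$ into $[-T,4\gamma T]^M$. On $\mathcal B$, its Jacobian matrix satisfies

$$\log\det\partial F_{s_1}\ \ge\ \beta\int_{s_0}^{s_1}\sum_jd_jp_j\,ds-5\gamma M. \tag{3.6}$$

*Proof:* We work on the larger set $\mathcal U=\{u:\max_ju_j<5\gamma T\}$. By (2.8), on this set

$$|w_j(s)|\le\omega(s):=\min\{1,e^{s-L+5\gamma T}\}.$$

With $\Delta=9\gamma T$, we have for $s\le s_1$

$$\int_0^s\omega\le\Delta\,\omega(s),\qquad \int_0^s\omega^2\le\Delta\,\omega(s)^2. \tag{3.7}$$

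*Step 1: the variational equation.* Represent a variation of $u$ by a diagonal matrix $E(0)$. Write (2.5) as $W'=(A-\gamma S)W+\beta WD$, and let $[\cdot,\cdot]$ denote the commutator. Substitution shows that the resulting variation of $W$ is

$$\delta W=\Xi W+WE,$$

where $\Xi(0)=0$ and

$$\Xi'=[A-\gamma S,\Xi]-\gamma\,\delta S,\qquad E'=\beta\,\delta D.$$

In particular, $\partial F_s$ is the linear map $E(0)\mapsto E(s)$.

Split $\Xi=X+Y$ into symmetric and skew parts, and set $V=XW+WE$. Then

$$\delta S=VW^T+WV^T+[Y,S],\qquad \delta D=2\operatorname{dg}(W^TV).$$

Consequently

$$\begin{aligned}
X'&=-\theta[R,Y]-\gamma(VW^T+WV^T),\\
Y'&=-[\theta R+\gamma S,X],\\
E'&=2\beta\operatorname{dg}(W^TV).
\end{aligned} \tag{3.8}$$

*Step 2: an invariant cone.* Define

$$q=\frac{|E|^2}{4\beta}-\frac{|X|^2}{4\gamma},\qquad r(s)=\frac{|E(0)|^2}{4\beta}+\int_0^s|V|^2 .$$

We have $q(0)=r(0)$, and (3.8) gives the identity

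$$q'=|V|^2+\frac{\theta}{2\gamma}\langle X,[R,Y]\rangle. \tag{3.9}$$

To bound the last term, fix $s\le s_1$ and let $x=\max_{[0,s]}|X|/\omega$. Since $\|S\|\le M$, equations (3.7) and (3.8) give $|Y|\le4\gamma M\Delta x\omega$ on $[0,s]$. Since $\|W\|\le\sqrt M\omega$, the equation for $X$ and the Cauchy–Schwarz inequality then give

$$x\le8\gamma\theta M\Delta^2x+2\gamma\sqrt{M\Delta\,r(s)}.$$

The coefficient of $x$ on the right is at most $\frac12$, so $x^2\le16\gamma^2M\Delta\,r(s)$. Integrating (3.9),

$$|q(s)-r(s)|\le4\theta M\Delta^2x^2\le64\gamma^2\theta M^2\Delta^3r(s)\le\tfrac12r(s).$$

Thus $q\ge r/2$, which implies

$$|E|^2\ge2\beta r,\qquad |X|^2\le(\gamma/\beta)|E|^2. \tag{3.10}$$

The first inequality shows that $\partial F_s$ is invertible on $\mathcal U$ for all $s\le s_1$. Its determinant is positive by continuity in $s$.

*Step 3: growth of volume.* Let $\mathsf r(s)$ be the matrix of $r(s)$, viewed as a quadratic form in $E(0)$. Then $\mathsf r(0)=I/4\beta$, $\mathsf r'\succeq0$, and $\partial F_s^T\partial F_s\succeq2\beta\mathsf r$. Therefore

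$$(\log\det\mathsf r)'=\operatorname{tr}(\mathsf r^{-1}\mathsf r')\ge2\beta\sum_j|V^{(j)}|^2,$$

where $V^{(j)}$ belongs to the variation with $E(s)=e_je_j^T$.

Solving a regularized least squares problem in each row gives

$$\min_{X\in\mathbb R^{N\times N}}\Big(|XW+w_je_j^T|^2+\frac{|X|^2}{T}\Big)=d_jp_j .$$

By (3.10), it follows that $|V^{(j)}|^2\ge d_jp_j-\gamma/(\beta T)$. We integrate over $[s_0,s_1]$, which has length $4T$, and use

$$(\det\partial F_{s_1})^2\ge2^{-M}\,\frac{\det\mathsf r(s_1)}{\det\mathsf r(0)}.$$

This gives (3.6).

*Step 4: injectivity.* For $u\in\mathcal B$, (2.8) gives $\int_0^{s_1}d_j\le4T$, which proves the stated inclusion.

Let $y\in F_{s_1}(\mathcal B)$. On $\mathcal U$ we have $0\le F_s(u)_j-u_j\le\beta\Delta$. So, for each $s\le s_1$, every solution in $\mathcal U$ of $F_s(u)=y$ lies in the open cube

$$\prod_j\,(y_j-\beta\Delta-1,\ y_j+1),$$

whose closure is contained in $\mathcal U$. The Brouwer degree of $F_s$ on this cube at $y$ is therefore independent of $s$. It equals one because $F_0$ is the identity. The Jacobian is positive everywhere, so $y$ has exactly one preimage. ∎

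An injective map with bounded image cannot expand volume greatly on most of its domain. This bounds the integral of

$$\psi=\sum_jd_j(1-d_j)+|O|^2,$$

which vanishes exactly when the nonzero columns are orthonormal. Put $\phi=6\gamma^2\psi$.

*Lemma 3.2:* There is $C_1\ge1$ such that, with probability at least $1-\delta$, (3.4) holds and

$$\int_0^{s_1}\phi\,ds\le\Psi:=C_1M\ell. \tag{3.11}$$

Moreover, whenever all $d_j\le1$,

$$\beta D\preceq\gamma G+\phi I. \tag{3.12}$$

*Proof:* The $u_j$ are independent of each other and of the directions $z_j/|z_j|$. Each is the logarithm of a $\chi_N$ variable, so its density is at most

$$\frac{2(N/2e)^{N/2}}{\Gamma(N/2)}\le\sqrt N.$$

By Lemma 3.1 and a change of variables,

$$\mathbb E\big[\mathbf 1_{\mathcal B}(u)\det\partial F_{s_1}\big]\le(5\gamma T\sqrt N)^M.$$

Markov's inequality and (3.6) show that, outside an event of probability $\delta/2+3\delta/T\le\delta$, (3.4) holds and

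$$\int_{s_0}^{s_1}\sum_jd_jp_j\,ds\le CM\ell. \tag{3.13}$$

The diagonal entries of $G(G+I/T)^{-1}$ are $1-p_j$, and $G^2(G+I/T)^{-1}\preceq G$. Hence (2.6) gives

$$\begin{aligned}
\tfrac12\big(\log\det(I+TG)\big)'&\ge\sum_j\big[(1+\beta d_j)(1-p_j)-\gamma d_j\big]-\theta M\\
&=\sum_j(1-d_j)(1-p_j)-\gamma\sum_jd_jp_j-\theta M.
\end{aligned}$$

By Hadamard's inequality, $0\le\log\det(I+TG)\le M\log(1+T)$. Also

$$d_j(1-d_j)\le(1-d_j)(1-p_j)+d_jp_j.$$

Together with (3.13), these bound the integral of $\sum_jd_j(1-d_j)$ over $[s_0,s_1]$ by $CM\ell$. Its integral over $[0,s_0]$ is at most $1$, by (2.8). Finally, summing (2.7) over $j$ gives

$$2\gamma\int_0^{s_1}|O|^2\le\operatorname{tr}G(0)+2\int_0^{s_1}\sum_jd_j(1-d_j).$$

This proves (3.11).

For (3.12), note that $\gamma G-\beta D=D+\gamma O$. Split a unit vector as $x=x_1+x_2$, where $x_1$ is supported on $\{j:d_j\ge\frac12\}$ and $x_2$ on the remaining indices. Then

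$$x_2^TOx_2\ge-x_2^TDx_2\ge-2\psi.$$

Therefore

$$x^T(D+\gamma O)x\ge\tfrac12|x_1|^2-2\gamma|O||x_1|-2\gamma\psi\ge-\phi. \qquad ∎$$

From now on we assume the event of Lemma 3.2. The rest of the argument is deterministic.

### D. Convergence to Individual Eigenvectors

The next lemma says that an eigenvalue $\lambda$ enters the state at about the time $L+\lambda T$. Let $P_\zeta$ be the spectral projector of $R$ for the eigenvalues strictly greater than $\zeta$.

*Lemma 3.3:* Let $s=L+\xi T$ with $-1\le\xi\le3$.

1. We have $\|P_{\xi+5\Psi/T}\,W(s)\|\le1/T$.
2. If $k\le M$ and $\lambda_k\le\xi-5\Psi/T$, then $S(s)$ has at least $k$ eigenvalues that are at least $1/(3\gamma)$.

*Proof:* By (2.5), $W=Ug$, where

$$U=e^{sA}W(0),\qquad g'=g(\beta D-\gamma G),\qquad g(0)=I.$$

The matrix $H=(gg^T)^{-1}$ satisfies $H'=2g^{-T}(\gamma G-\beta D)g^{-1}$. By (3.12),

$$-2\phi H\preceq H'\preceq2\gamma U^TU.$$

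Since $A\succeq\frac12I$, we have $\int_0^sU^TU\preceq U(s)^TU(s)$. Hence

$$\|g\|\le e^{\Psi},\qquad S=UH^{-1}U^T\succeq U(I+2\gamma U^TU)^{-1}U^T. \tag{3.14}$$

At the given time,

$$U=\exp\big(T(\xi I-R)-\xi T\theta R\big)Z,\qquad |\xi T\theta|\le1.$$

Recall that $\Psi\ge\ell\ge1$. The norm in part 1 is at most

$$e^{1-5\Psi}e^{2\ell}e^{\Psi}\le e^{-\ell}\le1/T.$$

In part 2, the leading $k\times k$ submatrix of $U$ has least singular value at least $e^{5\Psi-1-3\ell}\ge1$. The claim follows from (3.14). ∎

We next show that a column which has won a competition is not disturbed by later ones.

*Lemma 3.4:* There are constants $c_1<1/(6\gamma)$ and $C_2$ with the following property. Suppose

$$a\in[L-T,L+2T],\qquad \psi(a)\le c_1/\Psi,\qquad d_j(a)\ge\tfrac12.$$

Then, for $a+C_2\Psi\le s\le s_1$,

$$1-d_j+o_j\le CT^{-4},\qquad |w_j(s)-w_j(s_1)|\le C\sqrt M/T. \tag{3.15}$$

*Proof:* Put $y=1-d_j$ and $v=(G_{ij})_{i\ne j}$, so that $|v|^2=o_j$. Let a tilde denote deletion of the index $j$. By (2.6),

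$$v'=\big[((\gamma+1)y-\beta)I+\beta\tilde D-2\gamma\tilde G\big]v-2\theta\tilde W^TRw_j .$$

By (2.8) and (3.12), $\beta\tilde D-2\gamma\tilde G\preceq\min\{\beta,\phi\}I$. Over any subinterval of $[0,s_1]$ of length $\tau$,

$$\exp\int\big(\min\{\beta,\phi\}-\beta\big)\le\kappa(\tau):=\min\{1,e^{\Psi-\beta\tau}\},$$

and $\int_0^\infty\kappa\le C\Psi$.

Consider times $s\in[a,s_1]$ up to which $y\le\frac12$ and $\int_a^sy\le1$. Gronwall's inequality and $\theta M\Psi^2\le1$ give

$$o_j(s)\le C\big(\kappa(s-a)^2\psi(a)+\theta\big). \tag{3.16}$$

Then (2.7) gives

$$y'\le-y+C\big(\kappa(s-a)^2\psi(a)+\theta\big),\qquad y(a)\le2\psi(a). \tag{3.17}$$

It follows that

$$y\le C(\psi(a)+\theta),\qquad \int_a^sy\le C(\Psi\psi(a)+\theta T).$$

For $c_1$ small, these bounds are at most $\frac14$ and $\frac12$. By continuity, (3.16) and (3.17) hold on all of $[a,s_1]$.

The function $\kappa$ decays exponentially after the time $\Psi/\beta$. Since $\Psi\ge\log T$ and $\theta\le T^{-4}$, the first bound in (3.15) holds for $C_2$ large. At those times

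$$w_j'=yw_j-\gamma\tilde Wv-\theta Rw_j$$

has norm at most $C\sqrt M/T^2$. Integrating over a time of at most $4T$ gives the second bound. ∎

*Proof of Theorem 3.2:*

*Step 1: accuracy at the time $s_1$.* Put $h=(C_2+5)\Psi/T$ and

$$n(\zeta)=\#\{i\le M:\lambda_i\le\zeta\}.$$

Call $\zeta=\xi+h$ a *cut* if $\xi\in[-1,2]$, $\psi(L+\xi T)\le c_1/\Psi$, and none of $\lambda_1,\dots,\lambda_M$ lies in $[\xi-h,\xi+h]$. By (3.11), the excluded values of $\xi$ have measure at most $\Psi^2/(c_1T)+2Mh$. So, for a suitable $\varepsilon_1=C\Psi^2/T$, every open subinterval of $[-\frac12,2]$ of length $\varepsilon_1$ contains a cut.

Let $\zeta=\xi+h$ be a cut, and put $a=L+\xi T$. At the time $a$, the columns with $d_j<\frac12$ contribute at most $2\psi(a)<1/(3\gamma)$ to $\operatorname{tr}S$. By Lemma 3.3, part 2, at least $n(\zeta)$ columns therefore have $d_j(a)\ge\frac12$. Apply Lemma 3.4 to these columns, and Lemma 3.3, part 1, at the time $a+C_2\Psi$. Each of them satisfies

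$$|P_\zeta w_j(s_1)|\le\eta:=C\sqrt M/T. \tag{3.18}$$

A cut in $(1,2)$ shows that (3.15) holds at $s_1$ for every column. Hence $|G(s_1)-I|\le\eta$.

In the rest of this step everything is evaluated at $s_1$. Order the columns by increasing value of $\min\{\zeta:|P_\zeta w_j|\le\eta\}$. For every cut $\zeta$, the first $n(\zeta)$ columns then satisfy (3.18).

Given $k\le M$, choose cuts

$$\zeta_-\in(\lambda_k-\varepsilon_1,\lambda_k),\qquad \zeta_+\in(\lambda_k,\lambda_k+\varepsilon_1).$$

Since $n(\zeta_+)\ge k$, we have $|P_{\zeta_+}w_k|\le\eta$.

The projector $P=I-P_{\zeta_-}$ has rank $n=n(\zeta_-)<k$. Let $W_1$ consist of the first $n$ columns. Then $|W_1-PW_1|\le\sqrt M\eta$. So $PW_1$ spans the range of $P$, and its $n$ singular values are at least $\frac12$. Also $|(PW_1)^Tw_k|\le2\sqrt M\eta$. Therefore $|Pw_k|\le4\sqrt M\eta$, and

$$|(R-\lambda_kI)w_k|\le\varepsilon_1+5\sqrt M\eta.$$

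We conclude that, at the time $s_1$,

$$|G-I|+|RW-W\Lambda|\le\varepsilon_2:=C\sqrt M\,\Psi^2/T. \tag{3.19}$$

*Step 2: orthonormality persists.* Near $G=I$, equation (2.6) reads

$$(G-I)'=-2(D-I)-2\gamma O-2\theta W^TRW+\text{(terms quadratic in }G-I).$$

Since $\varepsilon_2$ is small, for all $s\ge s_1$

$$|G-I|\le\varepsilon_2e^{-(s-s_1)}+4\sqrt M\theta. \tag{3.20}$$

Put $s_2=s_1+\theta^{-1/2}$, so that $s_2\le2L$. We have $|W'|\le C(|G-I|+\sqrt M\theta)$ and $\sqrt{M\theta}\le\varepsilon_2$. Hence

$$|W(s)-W(s_1)|\le C\varepsilon_2\qquad(s_1\le s\le s_2). \tag{3.21}$$

*Step 3: diagonality persists.* Write $W=QG^{1/2}$, and put

$$\Pi=QQ^T,\quad B=Q^TRQ,\quad \Theta=I-\theta B,\quad \Sigma=Q^TA(I-\Pi)AQ,\quad K=Q^TW'.$$

Also put

$$\rho^2=|G-\Theta|^2+\beta|O|^2\quad(\rho\ge0),\qquad b=\operatorname{tr}B-\operatorname{tr}\Lambda\ge0.$$

The range of $W$ is that of $e^{sA}Z$. Thus $\Pi'=(I-\Pi)A\Pi+\Pi A(I-\Pi)$, which gives

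$$-\theta b'=2\operatorname{tr}\Sigma,\qquad (|\Theta|^2)'=4\operatorname{tr}(\Theta\Sigma).$$

By (2.4), $4\mathcal J=\rho^2-|\Theta|^2$. Moreover,

$$\mathcal J'=-|W'|^2=-|K|^2-\operatorname{tr}(G\Sigma).$$

Combining these identities,

$$(\rho^2)'=-4|K|^2+4\operatorname{tr}\big((\Theta-G)\Sigma\big)\le-4|K|^2-2\theta\rho\,b'.$$

So $\mathcal V=\rho+\theta b$ is nonincreasing, and $\mathcal V'\le-2|K|^2/\rho$ wherever $\rho>0$.

On $[s_1,s_2]$, equations (3.19)–(3.21) give $|B-\Lambda|\le C\varepsilon_2$. Hence

$$b\le C\sqrt M\varepsilon_2,\qquad |\operatorname{off}\Theta|\le C\theta\varepsilon_2.$$

By (2.5),

$$KG^{-1/2}=\Theta-G-\beta G^{1/2}OG^{-1/2}.$$

As $G$ is close to $I$, this gives

$$|\Theta-G-\beta O|\le2|K|+\tfrac12|O|.$$

Taking off-diagonal parts, we find $|O|\le2|\operatorname{off}\Theta|+4|K|$. Therefore $\rho\le C(|K|+\theta\varepsilon_2)$ on $[s_1,s_2]$.

For $C_3$ large, it follows that $\mathcal V'\le-c\mathcal V$ on this interval whenever $\mathcal V\ge C_3\theta\sqrt M\varepsilon_2$. Since $\mathcal V(s_1)\le C$ and $s_2-s_1=\theta^{-1/2}$, that level is reached by the time $s_2$. Monotonicity then gives

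$$\mathcal V(s)\le C_3\theta\sqrt M\varepsilon_2\qquad(s\ge s_2).$$

Now $\theta|\operatorname{off}B|\le|G-\Theta|+|O|\le C\rho$. By interlacing, the ordered eigenvalues of $B$ exceed $\lambda_1,\dots,\lambda_M$ by nonnegative amounts with sum $b$. Order the columns by the diagonal of $B$. The Hoffman–Wielandt inequality gives

$$|B-\Lambda|\le2|\operatorname{off}B|+b\le C\sqrt M\varepsilon_2\qquad(s\ge s_2). \tag{3.22}$$

*Step 4: the residual outside the span.* This is the usual gap-free estimate for subspace iteration. For $s\ge L$, the range of $W$ is that of $\begin{bmatrix}I\\ \Phi\end{bmatrix}$, where

$$\Phi_{ki}=e^{-\theta s(\lambda_k-\lambda_i)}\Phi^0_{ki}\qquad(i\le M<k).$$

Here $\theta s\ge T$, and $|\Phi^0|\le e^{5\ell}$ by (3.4).

Let $P^+$ and $P^-$ project onto the eigenvalues above $\lambda_M+6\ell/T$ and below $\lambda_M-6\ell/T$. The rows of $\Phi$ belonging to $P^+$ have total norm at most $1/T$, and so do the columns belonging to $P^-$. Hence

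$$\|P^+Q\|\le1/T,\qquad \|(I-\Pi)P^-\|\le1/T.$$

It follows that

$$\|RQ-QB\|=\|(I-\Pi)(R-\lambda_MI)Q\|\le(6\ell+2)/T.$$

Together with (3.20) and (3.22), this bounds both quantities in (3.3), for all $s\ge2L$, by

$$C\sqrt M\varepsilon_2\le CM^3\ell^2/T\le\varepsilon. \qquad ∎$$

*Corollary 3.2:* In the setting of Theorem 3.2, suppose $\lambda_1$ has multiplicity $m<N$, and let $\chi=\lambda_{m+1}-\lambda_1$. Whenever (3.3) holds, the columns with $k\le m$ lie within $\varepsilon/\chi$ of the minimum eigenspace. Those with $k>m$ lie within $\varepsilon/\chi$ of its orthogonal complement.

This follows at once from $|(R-\lambda_kI)w_k|\le\varepsilon$.

### E. Discussion

Corollary 3.2 shows that the dimension of the noise subspace need not be known in advance. Surplus units return signal eigenvectors. Theorem 3.2 continues to apply, with the same bound, when sampling splits the noise eigenvalue by an arbitrarily small amount.

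The threshold $\alpha=2\mu$ is sharp for Theorem 3.1 when $\lambda_1<\lambda_M$. At the threshold, $J$ is invariant under all rotations of the columns. Below it, (3.1) forces the columns of a minimizer to have equal norms. This threshold plays no role when $\lambda_1=\lambda_M$, the case treated in [1].

The dependence of $T$ on $\varepsilon$ is optimal for this flow, up to logarithms. Take $M=1$ and $R=\operatorname{diag}(0,4\varepsilon)$ with $\varepsilon\le\frac14$. The ratio of the two outputs decays exactly as $e^{-8\varepsilon t}$. With probability at least $\frac12$, (3.3) therefore requires $t\ge c/\varepsilon$.

The polynomial bound does not come from rescaling time with a large penalty. For $\mu=T^4$, the normalized time $4\mu T$ and the logarithm of the dynamic range are both of order $T^5$. The initial state is nevertheless exponentially small, and exact arithmetic is assumed.

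## IV. CONCLUSION

For $\alpha>2\mu>\max\{\lambda_M,0\}$, the minimizers of the Mathew–Reddy energy are orthogonal eigenvectors for the $M$ smallest eigenvalues, whatever their multiplicities. With linear neurons, a polynomially large penalty and an exponentially small Gaussian start, the continuous-time network reaches residual $\varepsilon$ in polynomial time with high probability, and keeps that accuracy. The key fact is that prolonged competition forces an injective map of the initial column norms to expand volume. We have not proved a polynomial bound for the smooth sigmoid, for initial states of ordinary size, or for a time discretization.

## REFERENCES

[1] G. Mathew and V. U. Reddy, "Orthogonal eigensubspace estimation using neural networks," *IEEE Trans. Signal Processing*, vol. 42, no. 7, pp. 1803–1811, 1994.

[2] E. Oja, "Neural networks, principal components, and subspaces," *Int. J. Neural Syst.*, vol. 1, pp. 61–68, 1989.

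[3] Z. Wen, C. Yang, X. Liu, and Y. Zhang, "Trace-penalty minimization for large-scale eigenspace computation," *J. Sci. Comput.*, vol. 66, pp. 1175–1203, 2016.

[4] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

[5] W. Gao, Y. Li, and B. Lu, "Global convergence of triangularized orthogonalization-free method," arXiv:2110.06212, 2021.

[6] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, pp. 79–91, 1991.

[7] L. Xu, "Least mean square error reconstruction principle for self-organizing neural-nets," *Neural Networks*, vol. 6, pp. 627–648, 1993.

[8] M. T. Chu and K. R. Driessel, "The projected gradient method for least squares matrix approximations with spectral constraints," *SIAM J. Numer. Anal.*, vol. 27, pp. 1050–1060, 1990.

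[9] F. Wegner, "Flow-equations for Hamiltonians," *Ann. Physik*, vol. 506, pp. 77–91, 1994.

[10] R. Möller, "Derivation of symmetric PCA learning rules from a novel objective function," arXiv:2005.11689, 2020.

[11] Z. Li and J. Feng, "Discrete double-bracket flows for isotropic-noise invariant eigendecomposition," arXiv:2602.13759, 2026.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[13] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412, 2017.

[14] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," arXiv:1703.00887, 2017.

[15] D. Stöger and M. Soltanolkotabi, "Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction," in *Proc. NeurIPS*, 2021.

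[16] J. Jin, Z. Li, K. Lyu, S. S. Du, and J. D. Lee, "Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing," in *Proc. ICML*, 2023.

[17] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math., vol. 732. Berlin: Springer, 1979, pp. 233–243.

[18] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*. Univ. Bologna, 1984, pp. 115–117.

[19] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. NeurIPS*, 2015.
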